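# A Reordering Approach to Causal Inference from Unfaithful DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider which causal conclusions can be drawn from the best-fitting DAG when some variables are hidden. Claassen and Heskes (2012) state that such a DAG identifies the absence of a causal relation exactly when its partial ancestral graph has no potentially directed path from the candidate cause to the effect. We give a short and complete proof, for any number of variables. The nodes are sorted once so that causes come first, and a parameter count shows that this cannot change the equivalence class of an optimal DAG. No edge transformations or orientation rules are needed. We also prove the accompanying single-edge rule for reading dependencies, and show that the accompanying single-path rule fails on six nodes.

## 1 Introduction: Inference from Unfaithful DAGs

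When only some of the variables in a causal directed acyclic graph (DAG) are observed, they can be described by a *maximal ancestral graph* (MAG) $\mathcal M$ (Richardson and Spirtes, 2002). A causal relation $X\Rightarrow Y$ corresponds to a directed path in $\mathcal M$, and independencies are read by *m-separation*. A distribution is **faithful** to $\mathcal M$ if it has exactly these independencies. As in (Claassen and Heskes, 2012), henceforth CH, there is no selection bias, so all edges are directed or bidirected. Every DAG is a MAG.

Graphs with the same separations are *equivalent*. The *partial ancestral graph* (PAG) of the class $[\mathcal G]$ of MAGs equivalent to $\mathcal G$ shows their common skeleton and the edge marks on which they all agree, with circles elsewhere. A path in it is **potentially directed** if its circles can be filled in so as to make it a directed path.

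The BCCD algorithm of CH scores DAGs, although the true structure may be a MAG that is equivalent to no DAG. In the large-sample limit the winner is a DAG with the fewest parameters among those that can represent the distribution. The main structural result of CH, their Lemma 5, says that absent causal relations can be read from this DAG just as if it were faithful. It is Theorem 1 below.

**Earlier arguments**

The argument in CH is **transformational**. It obtains the optimal DAG from the MAG by adding edges until no invariant bidirected edges remain, and invokes the PAG orientation theorem of Zhang (2008, Theorem 2). It then asserts that some DAG in the resulting class keeps the ancestral relations of the MAG. That assertion is also our intermediate goal, and the idea of aiming for it is theirs. Their article gives a sketch and defers the details to a supplement, which we could not consult. We know of no other proof.

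For a **faithful** DAG the criterion is well known; see Chen et al. (2021, Lemma 1). With **hidden variables**, Chickering and Meek (2002) showed that greedy equivalence search finds an inclusion-optimal DAG. Mani et al. (2006) and Ogarrio et al. (2016) justified causal conclusions from particular local patterns in DAGs selected by a score.

Several of our tools have a history. Bouckaert (1992) improved DAGs by changing their node order. The parent sets we use come from the ordered local Markov property of Richardson (2003). The sets we count form the *characteristic imset* of Studený et al. (2010). Hu and Evans (2020) study their analogue for MAGs, and likewise join the members of such a set by collider paths. Our contribution is the particular reordering below and the containment it yields (Lemma 2).

## 2 Putting Causes First

The difficulty is that an optimal DAG $\mathcal G$ may place an effect before its cause. Repairing this one edge at a time requires control over all the intermediate graphs.

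▶ We make all repairs at once: go through the nodes in the order of $\mathcal G$, and put in front of each node those of its true ancestors that have not yet been listed.

Call two nodes of a set $\mathbf A$ **linked in** $\mathbf A$ if $\mathcal M$ has a walk between them, inside $\mathbf A$, on which every interior node is a collider. A single edge counts. A shortest such walk is a path.

---
**Algorithm 1** Reordering

**In**: MAG $\mathcal M$, DAG $\mathcal G$ with a topological order  
**Out**: DAG $\mathcal H$

1. Start with an empty list.
2. For each node $W$, in the order of $\mathcal G$, append the unlisted ancestors of $W$ in $\mathcal M$ (counting $W$ itself), parents before children.
3. For each node $V$, let $\mathbf A_V$ be the part of the list up to and including $V$.
4. Put $U\to V$ in $\mathcal H$ iff $U\in\mathbf A_V\setminus\{V\}$ is linked to $V$ in $\mathbf A_V$.

---

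We will see that $\mathcal H$ still represents the distribution, and that each term in its parameter count also occurs in that of $\mathcal G$. If $\mathcal G$ is optimal, the two must therefore have the same terms, and this makes them equivalent.

## 3 Absent Causal Relations

This section fixes the definitions, proves the two claims about $\mathcal H$, and derives the criterion.

All graphs are over the observed variables, and variable $V$ takes $r_V\ge2$ values. We write $\mathbf{Pa}_{\mathcal G}(V)$ for parents in $\mathcal G$, and $\mathbf{An}(\mathbf B)$ for $\mathbf B$ together with its ancestors in $\mathcal M$. We use three standard facts.

- **(F1)** For disjoint sets, $\mathbf U\perp\!\!\!\perp_{\mathcal M}\mathbf W\mid\mathbf Z$ iff $\mathbf Z$ separates $\mathbf U$ from $\mathbf W$ in the undirected graph of links in $\mathbf{An}(\mathbf U\cup\mathbf W\cup\mathbf Z)$ (Richardson and Spirtes, 2002, Theorem 3.18). For DAGs this is the moralization criterion.
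- **(F2)** Two DAGs are equivalent iff they have the same skeleton and the same $v$-structures (Verma and Pearl, 1990).
- **(F3)** A DAG, with any fixed topological order, can represent a distribution iff each node is independent of its earlier non-parents given its parents. All its $d$-separations then hold in the distribution (Pearl, 1988).

### 3.1 Optimal uDAGs

As in CH, the MAGs under consideration have a faithful distribution. For those equivalent to a DAG this is automatic (Meek, 1995b).

**Definition 1 (CH).** A DAG $\mathcal G$ is a **uDAG** to $\mathcal M$ if it can represent every distribution faithful to $\mathcal M$. It is **optimal** if no uDAG to $\mathcal M$ has fewer free parameters.

The statement $X\not\Rightarrow Y$ is **identified** from $\mathcal G$ if it holds in every MAG to which $\mathcal G$ is an optimal uDAG. This is the meaning CH use in their brute-force verification (their §4).

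Fix a topological order of $\mathcal G$, and let $\mathbf B_W$ consist of $W$ and the nodes before it. By faithfulness and (F3), $\mathcal G$ is a uDAG to $\mathcal M$ iff for all $W$

$$W\perp\!\!\!\perp_{\mathcal M}\ \mathbf B_W\setminus\big(\{W\}\cup\mathbf{Pa}_{\mathcal G}(W)\big)\ \big|\ \mathbf{Pa}_{\mathcal G}(W).\tag{1}$$

By (F1), this is a separation in the graph of links in $\mathbf{An}(\mathbf B_W)$.

Let $\mathcal F(\mathcal G)$ be the collection of sets $\{V\}\cup\mathbf T$ with $\mathbf T\subseteq\mathbf{Pa}_{\mathcal G}(V)$. We call $V$ the *head* of the set. It is unique by acyclicity.

**Lemma 1.** If $\mathcal F(\mathcal H)\subseteq\mathcal F(\mathcal G)$, then $\mathcal H$ has at most as many free parameters as $\mathcal G$. If the numbers are also equal, the two DAGs are equivalent.

*Proof.* Substituting $r_U=1+(r_U-1)$ and expanding, the number of free parameters of $\mathcal G$ is

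$$\sum_V(r_V-1)\prod_{U\in\mathbf{Pa}_{\mathcal G}(V)}r_U\;=\;\sum_{\mathbf S\in\mathcal F(\mathcal G)}\ \prod_{U\in\mathbf S}(r_U-1).$$

All terms are positive. This gives the inequality, and equality forces $\mathcal F(\mathcal H)=\mathcal F(\mathcal G)$. The pairs in $\mathcal F$ are the edges. For nonadjacent $A,B$, the triple $\{A,B,C\}$ is in $\mathcal F$ iff $A\to C\leftarrow B$. Now apply (F2). □

### 3.2 The effect of reordering

**Lemma 2.** Let $\mathcal G$ be a uDAG to $\mathcal M$. Then the output $\mathcal H$ of Algorithm 1 is a uDAG to $\mathcal M$, contains every directed edge of $\mathcal M$, and satisfies $\mathcal F(\mathcal H)\subseteq\mathcal F(\mathcal G)$.

*Proof.* The list puts ancestors first, so $\mathbf{An}(\mathbf A_V)=\mathbf A_V$, and every directed edge of $\mathcal M$ is in $\mathcal H$. The parents of $V$ in $\mathcal H$ are all its neighbours in the graph of links in $\mathbf A_V$, so they separate it from the rest of that graph. Thus $\mathcal H$ satisfies (1) and is a uDAG.

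Let $\mathbf S\in\mathcal F(\mathcal H)$ have head $V$. Any two nodes of $\mathbf S$ are linked in $\mathbf A_V$. If one of them is $V$, this holds by construction. Otherwise join their two walks at $V$, which becomes a collider because no child of $V$ in $\mathcal M$ lies in $\mathbf A_V$.

Let $W$ be the last node of $\mathbf S$ in the order of $\mathcal G$. The set $\mathbf{An}(\mathbf B_W)$ is an initial segment of the list and contains $V$, so it contains $\mathbf A_V$. Hence every other $U\in\mathbf S$ lies in $\mathbf B_W$ and is linked to $W$ in $\mathbf{An}(\mathbf B_W)$. Neighbours cannot be separated, so (1) forces $U\in\mathbf{Pa}_{\mathcal G}(W)$. Therefore $\mathbf S\in\mathcal F(\mathcal G)$. □

**Lemma 3.** (a) If $\mathcal G$ is an optimal uDAG to $\mathcal M$, then some DAG equivalent to $\mathcal G$ contains every directed edge of $\mathcal M$. (b) Every DAG $\mathcal G$ is an optimal uDAG to each MAG in $[\mathcal G]$.

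*Proof.* (a) Take $\mathcal H$ from Lemma 2. It cannot have fewer parameters than $\mathcal G$, so it is equivalent to $\mathcal G$ by Lemma 1.

(b) Equivalent MAGs have the same uDAGs, so take $\mathcal M=\mathcal G$. Clearly $\mathcal G$ is a uDAG to itself. For any other uDAG $\mathcal K$, Lemma 2 gives a supergraph $\mathcal H$ of $\mathcal G$ with $\mathcal F(\mathcal G)\subseteq\mathcal F(\mathcal H)\subseteq\mathcal F(\mathcal K)$. Apply Lemma 1. □

### 3.3 From edges to paths

Lemma 3(a) already shows that the criterion is sound. For the converse, call an arrow $A\to B$ **possible** if it occurs in some DAG equivalent to $\mathcal G$. The next fact is known from the structure theory of equivalence classes (Meek, 1995a; Andersson et al., 1997). We derive it directly from (F2), removing sinks in the manner of Dor and Tarsi (1992).

**Lemma 4.** If $A\to B$ and $B\to C$ are possible, and $A$ is adjacent to $C$, then $A\to C$ is possible.

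*Proof.* Use induction on the number of nodes. Take DAGs $\mathcal H_1$ and $\mathcal H_2$ in the class containing $A\to B$ and $B\to C$ respectively. If $C$ is a sink of either, we are done. If either has a sink outside $\{A,B,C\}$, delete that node from both, apply the induction hypothesis, and put it back as a sink. By (F2) the result is in the class.

Otherwise $B$ is a sink of $\mathcal H_1$ and $A$ is a sink of $\mathcal H_2$. Every neighbour $N\ne A$ of $B$ is then adjacent to $A$, or else $A\to B\leftarrow N$ would be a $v$-structure of $\mathcal H_1$ but not of $\mathcal H_2$. The same holds with $A$ and $B$ exchanged, so they have the same other neighbours. Each of them is a sink in some member, so the $v$-structures involving it are exactly those that point into it from two nonadjacent neighbours. Swapping the names $A$ and $B$ in $\mathcal H_2$ therefore preserves the skeleton and the $v$-structures, and it turns $B\to C$ into $A\to C$. □

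**Theorem 1 (Lemma 5 of CH).** Let $\mathcal G$ be an optimal uDAG to a faithful MAG, let $\mathcal P$ be the PAG of $[\mathcal G]$, and let $X\neq Y$. Then $X\not\Rightarrow Y$ is identified from $\mathcal G$ iff $\mathcal P$ has no potentially directed path from $X$ to $Y$.

*Proof.* Suppose $\mathcal G$ is optimal for a MAG with a directed path from $X$ to $Y$. By Lemma 3(a), that directed path occurs in a member of $[\mathcal G]$. So it is potentially directed in $\mathcal P$.

Conversely, suppose $\mathcal P$ has a potentially directed path from $X$ to $Y$. No edge of it has an invariant arrowhead at its first node, so each edge points forward in some MAG of $[\mathcal G]$. By Lemma 3(b) and then 3(a), each of these forward arrows is possible.

Take a shortest path $X=V_0,\dots,V_k=Y$ of possible arrows, and a DAG $\mathcal H\in[\mathcal G]$ containing $V_0\to V_1$. For $0<i<k$, the nodes $V_{i-1}$ and $V_{i+1}$ are nonadjacent by Lemma 4. They form no $v$-structure at $V_i$, because $V_i\to V_{i+1}$ is possible. So in $\mathcal H$ each arrow $V_{i-1}\to V_i$ forces the next, and $X\Rightarrow Y$ holds in $\mathcal H$. By Lemma 3(b), $\mathcal G$ is optimal for $\mathcal H$. Hence $X\not\Rightarrow Y$ is not identified. □

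**Example 1.** Take binary variables and the MAG

$$\mathcal M:\qquad X\to C\leftarrow Y,\qquad C\to A\leftrightarrow B\leftarrow W.$$

Algorithm 1 has only two possible outputs. If $A$ is listed before $B$, the edge $A\leftrightarrow B$ is replaced by $A\to B\leftarrow C$. Call this DAG $\mathcal G$. Otherwise the edge is replaced by $B\to A\leftarrow W$. Both DAGs have $1+1+1+4+2+8=17$ parameters, so both are optimal by Lemmas 1 and 2. The true statement $A\not\Rightarrow B$ is not identified from $\mathcal G$, since $\mathcal G$ is also optimal for itself.

## 4 Reading Dependencies

CH also give two rules for reading dependencies from a uDAG. Theorem 1 uses neither, but we settle both here.

The first is their Lemma 3. It tacitly requires the uDAG to be *minimal*, meaning that deleting an edge never leaves a uDAG. Without this, an edge between two independent variables is a counterexample. Optimal uDAGs are minimal.

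We use the walk form of $m$-separation (Koster, 2002). Two nodes outside $\mathbf Z$ are $m$-connected given $\mathbf Z$ iff some walk between them is *open*: its colliders are in $\mathbf Z$ and its noncolliders are not.

**Lemma 5.** Let $\mathcal G$ be a minimal uDAG to $\mathcal M$, and let $\mathcal G'$ be $\mathcal G$ without the edge between $X$ and $Y$, if there is one. If $X\perp\!\!\!\perp_{\mathcal G'}Y\mid\mathbf Z$, then

$$X\perp\!\!\!\perp_{\mathcal G}Y\mid\mathbf Z\iff X\perp\!\!\!\perp_{\mathcal M}Y\mid\mathbf Z.$$

*Proof.* If there is no edge, both sides hold. So let $X\to Y$ be in $\mathcal G$. We must find a walk from $X$ to $Y$ in $\mathcal M$ that is open given $\mathbf Z$. A subscript $<T$ restricts a set to the nodes before $T$ in a fixed topological order of $\mathcal G$.

Let $\mathbf A$ consist of $\{X,Y\}\cup\mathbf Z$ and their ancestors in $\mathcal G'$. By (F1) for $\mathcal G'$, we can split $\mathbf A\setminus\mathbf Z$ into $\mathbf L\ni X$ and $\mathbf R\ni Y$ so that no family $\{T\}\cup\mathbf{Pa}_{\mathcal G'}(T)$ with $T\in\mathbf A$ meets both parts. The following hold in $\mathcal G$, and hence in $\mathcal M$:

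- (i) $X\perp\!\!\!\perp\mathbf R_{<Y}\mid\mathbf Z_{<Y}$. This is (F1), since $\mathbf A_{<Y}$ is closed under parents and has the same families in $\mathcal G$ and $\mathcal G'$.
- (ii) For each $T\in\mathbf A$ after $Y$, either $T\perp\!\!\!\perp X\mid(\mathbf Z\cup\mathbf R)_{<T}$ or $T\perp\!\!\!\perp Y\mid(\mathbf Z\cup\mathbf L)_{<T}$. Indeed, one of these two sets of predecessors contains all parents of $T$.

Put $\mathbf Q=\mathbf{Pa}_{\mathcal G'}(Y)\subseteq(\mathbf Z\cup\mathbf R)_{<Y}$. If $X\perp\!\!\!\perp_{\mathcal M}Y\mid\mathbf Q$, the edge $X\to Y$ could be deleted. So $\mathcal M$ has a walk $\pi$ from $X$ to $Y$ that is open given $\mathbf Q$. Take a shortest one, so that $X$ and $Y$ occur only at its ends.

Every noncollider of $\pi$ comes after $Y$ in the order. This follows from (1), because it is not a parent of $Y$ in $\mathcal G$, and the part of $\pi$ from it to $Y$ is open given $\mathbf Q\cup\{X\}$.

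Every collider of $\pi$ lies in $\mathbf Z_{<Y}$. Otherwise the part from $X$ to the first collider in $\mathbf R$ would contradict (i).

Finally, suppose some noncollider lies in $\mathbf A$, and let $T$ be the earliest such node in the order. The parts of $\pi$ from $X$ to $T$ and from $T$ to $Y$ are open given both conditioning sets in (ii), which is a contradiction. So no noncollider lies in $\mathbf Z\subseteq\mathbf A$, and $\pi$ is open given $\mathbf Z$. □

The second rule, Lemma 4 of CH, infers a dependence whenever a uDAG has exactly one unblocked path between two nodes. Under the usual convention that conditioning on a descendant unblocks a collider, this fails even for optimal uDAGs.

**Example 2.** In Example 1, $X\to C\leftarrow Y$ is the only path between $X$ and $Y$, in both $\mathcal G$ and $\mathcal M$. Given $B$ it is unblocked in $\mathcal G$, which contains $C\to B$. In $\mathcal M$, however, $B$ is not a descendant of $C$, so $X\perp\!\!\!\perp_{\mathcal M}Y\mid B$. This example has six nodes, whereas the implementation and the exhaustive check in CH stop at five.

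## 5 Extensions and Future Work

The reordering also applies to a weaker form of optimality. In Lemma 2, $\mathbf{An}(\mathbf B_W)$ is an initial segment of the list, so it is closed under parents in $\mathcal H$. The proof shows that every edge of the moral graph of $\mathcal H$ on this set is a link in it. By (F1) the separations (1) therefore hold in $\mathcal H$, and so $\mathcal G$ can represent every distribution that $\mathcal H$ can.

It follows that Lemma 3(a), and with it the soundness of the criterion, holds for every *inclusion-optimal* uDAG, that is, one whose set of distributions strictly contains that of no other uDAG. Greedy equivalence search with a locally consistent score returns such a DAG in the large-sample limit, also with hidden variables (Chickering and Meek, 2002, Theorem 4 and Proposition 1).

Two questions remain. One is whether the single-path rule becomes valid for optimal uDAGs when every collider on the path must itself be conditioned on. The other is what replaces Lemma 2 under selection bias, where undirected edges can prevent the last node of $\mathbf A_V$ from being a collider.

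## References

- Andersson, S., Madigan, D., and Perlman, M. (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics* 25.
- Bouckaert, R. (1992). Optimizing causal orderings for generating DAGs from data. *UAI*. arXiv:1303.5392.
- Chen, W., Drton, M., and Shojaie, A. (2021). Definite non-ancestral relations and structure learning. arXiv:2105.10350.
- Chickering, D. M., and Meek, C. (2002). Finding optimal Bayesian networks. *UAI*. arXiv:1301.0561.
- Claassen, T., and Heskes, T. (2012). A Bayesian approach to constraint based causal inference. *UAI*. arXiv:1210.4866.
- Dor, D., and Tarsi, M. (1992). A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA.
- Hu, Z., and Evans, R. (2020). Faster algorithms for Markov equivalence. *UAI*. arXiv:2007.02310.
- Koster, J. (2002). Marginalizing and conditioning in graphical models. *Bernoulli* 8.
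- Mani, S., Spirtes, P., and Cooper, G. (2006). A theoretical study of Y structures for causal discovery. *UAI*. arXiv:1206.6853.
- Meek, C. (1995a). Causal inference and causal explanation with background knowledge. *UAI*.
- Meek, C. (1995b). Strong completeness and faithfulness in Bayesian networks. *UAI*.
- Ogarrio, J. M., Spirtes, P., and Ramsey, J. (2016). A hybrid causal search algorithm for latent variable models. *PGM*.
- Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.
- Richardson, T. (2003). Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics* 30.
- Richardson, T., and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics* 30.
- Studený, M., Hemmecke, R., and Lindner, S. (2010). Characteristic imset: a simple algebraic representative of a Bayesian network structure. *PGM*.
- Verma, T., and Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.
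- Zhang, J. (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172.
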